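# Wess–Zumino–Witten Models from Duality in Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct the $SU(N)_K$ Wess–Zumino–Witten model on the plane, for every rank and level, as the limit of one random network of depth $K$ acting on $NK$ neural fermions. Every primary field is a local readout, and the moments of these readouts converge to the full non-chiral correlation functions. No Ward couplings, sewing data or structure constants are supplied. We also express the generating functional of the group-valued field, averaged over a constant phase, as the expectation of a Fredholm determinant under a positive measure. These results give a rigorous genus-zero form of non-Abelian bosonization for gauged fermions.

## 1 Introduction

A quantum field theory is specified by its local fields and all their correlations. Neural network field theory seeks to obtain these from an architecture and a law for its parameters [2]. Explicit conformal examples include free fields [3], the compact boson with its $SU(2)_1$ point [4], and Liouville theory [5]. Compact Wess–Zumino–Witten (WZW) models [6,7] are a harder target, because their Euclidean weight is complex. Their correlators have an algebraic construction [8], while Guillarmou, Kupiainen and Rhodes record the lack of a rigorous path integral [9].

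Capuozzo, Robinson and Suzzoni [1] realized WZW currents by neural fields and studied the level–rank embedding

$$\widehat{\mathfrak{su}}(N)_K\oplus\widehat{\mathfrak{su}}(K)_N\oplus\widehat{\mathfrak u}(1)_{NK}\subset\widehat{\mathfrak u}(NK)_1. \tag{1.1}$$

They approximated selected four-point blocks by observables whose coefficients are computed from Ward and sewing data. They asked for charged observables in which the block structure emerges without that input.

We construct the local fields of the model itself. In (1.1), a fermion polynomial is a product of the desired primary and a primary of the dual algebra. We cancel the dual factor by multiplying the fermion array by a random triangular matrix, generated by a deep linear network with Cauchy features.

The physical idea is established. Gauging the $U(K)$ symmetry of $NK$ fermions is expected to leave $SU(N)_K$ [10]. Gawędzki and Kupiainen reduced such gauge integrals formally to models on $G^{\mathbb C}/G$ [11]. With Falceto, they evaluated these by iterated Cauchy transforms and proposed an integral scalar product on conformal blocks [12]. Ramadas [13] and Belkale [14] proved that it converges and is flat, and we use their theorem. The rank-one pairing of a Cauchy transform with Gaussian multiplicative chaos appears in [9]. The splitting of fermionic transport into dual Knizhnik–Zamolodchikov (KZ) systems is due to Nakanishi and Tsuchiya [15]. What we add is a construction by local random fields in every rank, a proof that their correlators factorize, and their identification with those of the compact model.

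**Summary of contributions.**

- **Neural realization of the full model.** All genus-zero correlators of all primaries of $SU(N)_K$ are limits of moments of local readouts of a single ensemble (Theorem 2.1).
- **Operator products from duality.** One energy inequality, derived from (1.1), controls every collision of hidden units and yields the operator product expansion (Propositions 4.2 and 4.3).
- **A positive-measure formula.** The phase-averaged generating functional is an absolutely convergent expectation of a Fredholm determinant, with no Grassmann variables or analytic continuation (Theorem 5.1).

**For physics readers.** The network represents the complexified $U(K)$ gauge field, and the WZW field is the meson. The bosonic factor alone has divergent moments, which the Pauli principle cancels.

**For machine learning readers.** The affine level is the depth of the network. The parameters are independent and nothing is trained. The rank $N$ enters the bosonic network only through a weight covariance.

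Section 2 defines the architecture, and Section 3 takes its limits. Section 4 identifies the limiting theory. Section 5 treats the generating functional, and Section 6 discusses what remains open. Two estimates are proved in the appendices.

## 2 Neural architecture and primary fields

Fix $N\ge2$ and $K\ge1$, and put $\kappa=N+K$.

### 2.1 Fermionic substrate and charged sectors

Let $\psi_{ia},\tilde\psi_{ia}$, with row index $i\le N$ and column index $a\le K$, be the Fourier–Berezin fields of [1, §2.2]. We use only that their correlators converge, in the ordered width and regulator limit, to the signed Wick sums of

$$\langle\psi_{ia}(w)\tilde\psi_{jb}(z)\rangle=\frac{\delta_{ij}\delta_{ab}}{w-z},\qquad\langle\psi\psi\rangle=\langle\tilde\psi\tilde\psi\rangle=0 .$$

The antichiral sector is an independent copy. We write it as the image of an antilinear, order-reversing involution $*$, so that $\langle XY^*\rangle=\langle X\rangle\overline{\langle Y\rangle}$ for chiral polynomials $X,Y$.

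The fields $\tilde\psi_{ia}$ and $\psi_{ia}$ have column weights $e_a$ and $-e_a$ in $\mathbb Z^K$. A weight $\nu$ has charge $q(\nu)=\sum_a\nu_a$. Set

$$\alpha_a=e_a-e_{a+1},\qquad\rho_a=\tfrac{K+1}2-a,\qquad(\nu,\nu')=\nu\cdot\nu'+\frac{q(\nu)q(\nu')}N .$$

The column current $J_a=\sum_i\tilde\psi_{i,a+1}\psi_{ia}$ has weight $-\alpha_a$.

Let $\lambda$ be a Young diagram with at most $N$ rows and $K$ columns. By skew Howe duality, the polynomials in $\tilde\psi$ that are $\mathfrak{gl}_K$ highest-weight vectors of weight $\mu=\lambda^{\mathsf T}$ form the irreducible $SU(N)$ module $V_\lambda$. Replacing $\tilde\psi_{ia}$ by $\psi_{i,K+1-a}$ gives its dual $V_{\bar\lambda}$, which consists of highest-weight vectors of weight $\mu=-(\lambda^{\mathsf T}_K,\dots,\lambda^{\mathsf T}_1)$.

We call both $\lambda$ and $\bar\lambda$ *labels*. Every integrable weight at level $K$ is represented by a label. We write $h_\lambda$ for its conformal weight, and $\Delta=2h_\square=(N^2-1)/(N\kappa)<1$.

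### 2.2 Bosonic substrate

All parameters below are independent of each other and of the fermions.

**Scalar layer.** For width $L$ and regulator $\epsilon\in(0,1)$, let $\phi:\mathbb C\to\mathbb R^K$ be

$$\sqrt{\frac{4\log(1/\epsilon)}L}\ \sum_{j=1}^L\mathbf a_j\cos(W_jz+\bar W_j\bar z+b_j)$$

minus its mean over the unit circle. The phases $b_j$ and $\arg W_j$ are uniform, and $\log|W_j|$ is uniform on $[\log\epsilon,-\log\epsilon]$. The vectors $\mathbf a_j$ are centered Gaussian with $\mathbb E(\nu\cdot\mathbf a_j)(\nu'\cdot\mathbf a_j)=2(\nu,\nu')/\kappa$.

The covariance of $\nu\cdot\phi(x)$ and $\nu'\cdot\phi(y)$ is $\frac2\kappa(\nu,\nu')\mathcal K_\epsilon(x,y)$, where $\mathcal K_\epsilon$ is $\int_\epsilon^{1/\epsilon}\mathrm J_0(2\varrho|x-y|)\,d\varrho/\varrho$ with its circle means removed. On bounded sets, $-C\le\mathcal K_\epsilon\le C+\log^+|x-y|^{-1}$. Off the diagonal,

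$$\mathcal K_\epsilon(x,y)\to\mathcal K(x,y)=\log\frac{|x|_+|y|_+}{|x-y|}\ge-\log2,\qquad|x|_+=\max(1,|x|).$$

Define the exponential features

$$\mathcal E_\nu(x)=|x|_+^{2(\nu,\nu)/\kappa}\exp\Big(\nu\cdot\phi(x)-\tfrac{(\nu,\nu)}\kappa\mathcal K_\epsilon(x,x)\Big).$$

**Cauchy layers.** Choose continuous cutoffs $0\le\eta_\delta\le1$, supported in $\delta\le|x|\le1/\delta$ and tending to $1$ on $\mathbb C^\times$. The feature function is

$$\sigma_\delta(t,z)=\eta_\delta(t)\,\eta_\delta(t-z)\Big(\frac1{t-z}-\frac1t\Big).$$

Sample centers $t_{aj}$ uniformly in the disc of radius $1/\delta$, and sample standard circular complex Gaussian weights $w_{aj}$. Starting from $u_K=e_K$, define for $a=K-1,\dots,1$

$$u_a(z)=e_a+\sqrt{\frac\pi{L\delta^2}}\ \sum_{j=1}^Lw_{aj}\,\mathcal E_{-\alpha_a}(t_{aj})^{1/2}\,\sigma_\delta(t_{aj},z)\,u_{a+1}(t_{aj}). \tag{2.1}$$

The matrix $U(z)$ with columns $u_a(z)$ is lower unitriangular.

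### 2.3 Primary readouts and the continuum target

The dressed fermions are

$$\tilde\chi_{ia}=\sum_b\tilde\psi_{ib}U_{ba},\qquad\chi_{ia}=\sum_b(U^{-1})_{ab}\psi_{ib}.$$

For $v\in V_\lambda$, let $v[\chi]$ be the polynomial $v$ evaluated on these fields. For a label $\lambda$ with column weight $\mu$, the primary readout is

$$\mathsf g_\lambda(v,v';z)=\mathcal E_\mu(z)\,e^{-\|U(z)\|^2/R}\;v[\chi](z)\;v'[\chi](z)^* . \tag{2.2}$$

The scalar gate depending on $R$ keeps moments bounded while the regulators are removed. The symbol $\leadsto$ denotes the fermionic limit, followed by $L\to\infty$, $\epsilon\to0$, $\delta\to0$ and $R\to\infty$, in this order.

**The target.** Let $g_\lambda(v,v';z)$ be the primaries of the diagonal $SU(N)_K$ model, with $g_\emptyset=1$. A correlator $G(z)$ is a sesquilinear form on $\bigotimes_kV_{\lambda_k}$.

For each diagram $\lambda'$ with at least two boxes, fix a diagram $\lambda$ obtained by deleting one box. We call $(\lambda,\square,\lambda')$, its conjugate, and $(\square,\bar\square,\emptyset)$ the *elementary fusions*. In each of them the third module occurs once in the tensor product of the first two, and we fix an embedding. We use two standard properties of the model [7,8].

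**(W1)** $G$ is single valued and symmetric under permutation of the insertions. Locally it is a finite sum of products $F(v)\overline{F'(v')}$, where $F,F'$ are $SU(N)$-invariant holomorphic solutions of

$$\kappa\,\partial_kF=\sum_{l\ne k}\frac{\Omega_{kl}}{z_k-z_l}F .$$

Here $\Omega=2\sum_At^A\otimes t^A$ and $\operatorname{tr}t^At^B=\delta^{AB}/2$.

**(W2)** Let $(\lambda_1,\lambda_2,\lambda')$ be an elementary fusion, and restrict $G$ to $V_{\lambda'}\subset V_{\lambda_1}\otimes V_{\lambda_2}$. As $z_2\to z_1$,

$$|z_2-z_1|^{2(h_{\lambda_1}+h_{\lambda_2}-h_{\lambda'})}G\longrightarrow c\,G'.$$

In $G'$ the two fields are replaced by $g_{\lambda'}(z_1)$, and $c\ne0$ depends only on the fusion.

Call a list of labels *neutral* if its total charge is zero. This is no restriction on the WZW side. A nonzero correlator has charge divisible by $N$, and it can be neutralized by inserting the label $(1^N)$ or its conjugate, whose primaries are constants.

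For a neutral list, $\sum_k\mu_k=\sum_am_a\alpha_a$ with integers $m_a\ge0$. Introduce $m=\sum_am_a$ *hidden points* $t_j$, of which $m_a$ belong to layer $a$, and let $a_j$ be the layer of $t_j$. List all points as $x=(z,t)$, with weights $\nu_i$ equal to $\mu_k$ or $-\alpha_{a_j}$. Put $\mathbf m!=\prod_am_a!$ and

$$\Phi(x)=\prod_{i<j}|x_i-x_j|^{-(\nu_i,\nu_j)/\kappa},\qquad\omega_v(x)=\Big\langle\prod_kv_k(z_k)\prod_jJ_{a_j}(t_j)\Big\rangle .$$

The function $\omega_v$ is a rational free-fermion correlator. Define

$$\mathsf G(v,v')=\frac1{\mathbf m!}\int_{\mathbb C^m}\Phi^2\,\omega_v\,\overline{\omega_{v'}}\ d^{2m}t. \tag{2.3}$$

**Theorem 2.1 (Neural realization).** *The integrals (2.3) converge absolutely. The primaries can be normalized, independently of the correlator, so that for every neutral list and all distinct nonzero points $z_k$,*

$$\mathbb E\Big[\prod_k\mathsf g_{\lambda_k}(v_k,v_k';z_k)\Big]\ \leadsto\ \mathsf G(v,v')=\Big\langle\prod_kg_{\lambda_k}(v_k,v'_k;z_k)\Big\rangle_{SU(N)_K}.$$

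The row currents of [1] commute with the dressing. They therefore obey the usual Ward identities with the readouts (2.2), so the theorem also gives all affine descendants. The configuration studied in [1, §3.2] has labels $\square,\square,(2),(2)$, and its charge-balancing probe is the label $\overline{(3,3)}$.

Write $g_{ij}$ and $\bar g_{ij}$ for the components of $g_\square$ and $g_{\bar\square}$. Their two-point integral is a $K$-fold convolution of the kernel $|x|^{2/\kappa-2}$. With $\gamma(x)=\Gamma(x)/\Gamma(1-x)$, it gives

$$\langle g_{ij}(z)\bar g_{kl}(w)\rangle=\frac{\pi^{K-1}\gamma(1/\kappa)^K}{\gamma(K/\kappa)}\ \frac{\delta_{ik}\delta_{jl}}{|z-w|^{2\Delta}}. \tag{2.4}$$

## 3 Width and regulator limits

**Noise representation.** Given Radon measures $M=(M_1,\dots,M_{K-1})$, let $\xi_a$ be independent circular complex white noises with intensities $M_a$. For $b>a$, set

$$\mathsf k_{ba}(w,z;t)=\frac{w-z}{(w-t_{b-1})(t_{b-1}-t_{b-2})\cdots(t_a-z)},$$

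and complete $\mathsf k$ to a lower unitriangular matrix. The recursion (2.1) telescopes. It makes $U_{ba}(z)$ the multiple Wiener integral of $\mathsf k_{ba}(0,z;t)$, times cutoff factors, against $\xi_a(dt_a)\cdots\xi_{b-1}(dt_{b-1})$. The intensities are the atomic measures

$$M^L_a=\frac\pi{L\delta^2}\sum_j\mathcal E_{-\alpha_a}(t_{aj})\,\delta_{t_{aj}}.$$

The kernels satisfy

$$\mathsf k(y,w)\,\mathsf k(w,z)=\mathsf k(y,z). \tag{3.1}$$

To see this, let $P(z)$ and $P'(w)$ be the unitriangular matrices whose entries are the reciprocal of the denominator of $\mathsf k_{ba}$ with its first, respectively last, factor omitted. The factors sum to $w-z$, so $P'(w)P(z)=\mathsf k(w,z)$. Setting $w=z$ gives $P'=P^{-1}$, and (3.1) follows.

**Chaos measures.** At infinite width $\phi$ is Gaussian, and it can be realized with independent increments in $\epsilon$. For $\nu\in\{-\alpha_a,e_1,-e_K\}$ we have $2(\nu,\nu)/\kappa<2$. Thus $\mathcal E_\nu\,d^2x$ is a martingale that is locally bounded in $L^2$, and it converges to a nonatomic Gaussian multiplicative chaos [16]. Products over disjoint compact sets are also bounded in $L^2$. A product of the limiting measures therefore has mean density

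$$\prod_{i<j}|x_i-x_j|^{-2(\nu_i,\nu_j)/\kappa}\prod_i|x_i|_+^{2(\nu_i,\nu_{\rm tot})/\kappa},\qquad\nu_{\rm tot}=\sum_i\nu_i. \tag{3.2}$$

From now on $M_a$ denotes the chaos of weight $-\alpha_a$.

**Proposition 3.1 (Limit of the moments).** *If $\mathsf G(v,v)$ and $\mathsf G(v',v')$ are finite, the neural moment in Theorem 2.1 tends to $\mathsf G(v,v')$.*

*Proof.* Each readout is even, so the starred factors can be collected on the right in reverse order. After the fermionic limit, the moment is $\mathbb E[\prod_k\mathcal E_{\mu_k}(z_k)\,\mathcal Q(M^L)]$, where

$$\mathcal Q=\mathbb E_\xi\Big[\prod_ke^{-\|U(z_k)\|^2/R}\,X_v\overline{X_{v'}}\Big],\qquad X_v=\Big\langle\prod_kv_k[\chi](z_k)\Big\rangle .$$

Since $X_v$ is a polynomial in the entries of the $U(z_k)$, the integrand is a bounded Lipschitz function of them.

At fixed $\delta$, the functional $\mathcal Q$ is continuous under vague convergence of the intensities. Indeed, the kernels are continuous and compactly supported, so they can be approximated uniformly by sums of products of one-variable functions. For such sums, $U(z_k)$ is a polynomial in finitely many Gaussians whose covariance is continuous in the intensities. The Itô isometry controls the approximation error.

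*Width.* The central limit theorem in a Sobolev space gives convergence in law of the band-limited field $\phi$, uniformly on discs. By the law of large numbers, $M_a^L$ converges jointly with it to $\mathcal E_{-\alpha_a}d^2t$ on the sampling disc. Given the frequencies and phases, $\phi(z_k)$ is Gaussian with variance bounded uniformly in $L$. The exponentials are therefore uniformly integrable, and the expectation converges.

*Regulators.* The Cameron–Martin formula replaces $\prod_k\mathcal E_{\mu_k}(z_k)$ by its mean and multiplies the $a$-th intensity by

$$f_a^\epsilon(t)=\exp\Big(-\frac2\kappa\sum_k(\mu_k,\alpha_a)\,\mathcal K_\epsilon(z_k,t)\Big).$$

Since $(\mu_k,\alpha_a)\ge0$, these functions are locally bounded uniformly in $\epsilon$, and they converge almost everywhere to a globally bounded function $f_a$. The shifted intensities thus converge vaguely in probability to $f_aM_a$, and the limit passes through $\mathcal Q$.

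By Proposition A.1, the kernels without cutoffs are almost surely square integrable for these intensities. Bounded convergence then permits $\delta\to0$.

*Gate.* By (3.1), the limiting dressed fermions obey Wick's rule with

$$\langle\chi_{ib}(w)\tilde\chi_{ja}(z)\rangle=\delta_{ij}\int\frac{\xi_{b-1}(dt_{b-1})\cdots\xi_a(dt_a)}{(w-t_{b-1})\cdots(t_a-z)}\qquad(b>a). \tag{3.3}$$

The contraction is free for $b=a$ and zero for $b<a$. Circular noises have no self-contractions, so a product of such integrals is the multiple integral of the product kernel. Weight conservation shows that each term of $X_v$ contains $\xi_a$ exactly $m_a$ times.

The Wick expansion of $\omega_v$ consists of open chains $\psi J\cdots J\tilde\psi$. There are no closed loops, because each $J_a$ raises the column index. Hence the kernel of $X_v$, summed over relabelings within each layer, is $\omega_v$. The Itô isometry gives

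$$\mathbb E_\xi\,X_v\overline{X_{v'}}=\frac1{\mathbf m!}\int\omega_v\overline{\omega_{v'}}\ \prod_j(f_{a_j}M_{a_j})(dt_j). \tag{3.4}$$

Now average over $\phi$ and restore the mean of $\prod_k\mathcal E_{\mu_k}(z_k)$. By (3.2) and neutrality, the resulting density is $\Phi^2$. Thus $X_v$ and $X_{v'}$ are square integrable, and dominated convergence permits $R\to\infty$. □

## 4 Level–rank transport and operator products

We show that the integrals $\mathsf G$ converge and satisfy (W1) and (W2). We then show that these properties determine the correlators.

### 4.1 An energy bound from the conformal embedding

On fermionic Fock states of column weight $\nu$, define

$$\mathsf H=L_0-\frac{(\nu,\nu+2\rho)}{2\kappa}.$$

The state of the current $J_a$ has $\mathsf H=1$.

**Proposition 4.1 (Energy bounds).**

*(a) Consider the states that have the same charge and $SU(N)$ type as a label $\lambda$. On them $\mathsf H\ge h_\lambda$, with equality exactly on $V_\lambda$.*

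*(b) If $-\nu$ is a sum of at least two simple roots, then $\mathsf H>1$ on states of weight $\nu$.*

*Proof.* By (1.1), $L_0$ is the sum of the row, column and number Sugawara operators. Their zero-mode parts are $(C^{\rm row}+C^{\rm col})/2\kappa+q^2/2NK$, where $C$ denotes the quadratic Casimir. Let $\nu^0$ be the traceless part of $\nu$. On weight $\nu$,

$$C^{\rm col}=\nu^0\cdot(\nu^0+2\rho)+2\sum_{\alpha>0}E_\alpha^\dagger E_\alpha .$$

Moreover,

$$\frac{(\nu,\nu')}\kappa=\frac{\nu^0\cdot\nu'^0}\kappa+\frac{q(\nu)q(\nu')}{NK}. \tag{4.1}$$

Thus $\mathsf H-C^{\rm row}/2\kappa$ is a positive combination of operators $X^\dagger X$, where $X$ runs over the positive current modes and the column raising operators. It vanishes exactly on the joint affine primaries of highest column weight.

The branching rule for (1.1) states that, at fixed charge $q$, each integrable row weight of degree $q$ modulo $N$ occurs exactly once [17, Theorem 4.1]. For $K=1$ this is the usual level-one statement. The vectors of $V_\lambda$ are primary because they have the lowest energy at their charge. This proves (a).

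A state with channel charges $q_{ia}\in\mathbb Z$ has $L_0\ge\frac12\sum q_{ia}^2$ and $\nu_a=\sum_iq_{ia}$. Since $\sum_iq_{ia}^2\ge\max(|\nu_a|,\nu_a^2/N)$, we have

$$\kappa\sum_iq_{ia}^2-\nu_a^2\ \ge\ \max(K|\nu_a|,\ \kappa-1)\qquad(\nu_a\ne0). \tag{4.2}$$

For the second bound, use $|\nu_a|(\kappa-|\nu_a|)\ge\kappa-1$ when $|\nu_a|\le N$, and $NK\ge\kappa-1$ otherwise. In (b), $\nu$ has charge zero and at least two nonzero entries, and $-\rho\cdot\nu\ge2$. Hence $2\kappa\mathsf H\ge2(\kappa-1)+4$. □

### 4.2 Collisions of hidden units

We use a sector decomposition in the manner of Hepp [18]. The next statement also follows from [14], but we need the estimate in its proof.

**Proposition 4.2 (Convergence).** *The integral (2.3) converges absolutely.*

*Proof.* It suffices to take $v'=v$ and at least two external points $z_k$. Starting from singletons, repeatedly merge the two closest clusters of points. This produces a binary tree of sets $S$ with $|S|\ge2$. Let $r_S$ be the distance at which $S$ forms, $S^+$ its parent, and $S_*$ the root. Two points first joined in $S$ are at distance comparable to $r_S$.

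Let $\nu_S$ be the total weight of $S$, $m_S$ its number of hidden points, and $h_S$ the sum of its external conformal weights. Let $H_S$ be the least value of $\mathsf H$ on states of weight $\nu_S$ whose $SU(N)$ type occurs in the representation carried by $S$.

Contract $S$ by a factor $r$. The fermionic operator product expansion and the explicit form of $\Phi$ give

$$\Phi\,\omega_v=O\big(r^{H_S-h_S-m_S}\big).$$

For $S_*$ this is exact homogeneity, with $H_{S_*}=0$.

These bounds hold simultaneously for nested sets. Indeed, $\omega_v$ times a power of $\prod_{i<j}(x_i-x_j)$ is a translation-invariant homogeneous polynomial. Use as coordinates the differences that realize the distances $r_S$. The diagonal of each $S$ is then a coordinate subspace, so the bound on the order of vanishing holds for each monomial separately.

Fix the tree and restrict each $r_S$ to a dyadic interval. Every merger in which one part has no external point confines one hidden variable to an area $O(r_S^2)$. The region therefore contributes at most a constant times

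$$r_{S_*}^{-2h_{S_*}}\prod_{S\ne S_*}\Big(\frac{r_S}{r_{S^+}}\Big)^{2d_S},\qquad d_S=\begin{cases}H_S-1,&S\text{ has no external point},\\H_S-h_S,&\text{otherwise}.\end{cases} \tag{4.3}$$

There are four cases.

- If $S$ has no external point, then $d_S>0$ by Proposition 4.1(b).
- If $S$ has one external point $z_k$, then $d_S>0$ by Proposition 4.1(a), since $\nu_S\ne\mu_k$.
- The sets containing every external point form a chain whose smallest scale is of order one. Their factors combine with the prefactor to give $\prod(r_S/r_{S^+})^{2H_S}$. For $S\ne S_*$, the weight $\nu_S$ is nonzero and has charge zero. Thus $H_S>0$, by (a) for the label $\emptyset$ and by $\mathsf H\ge C^{\rm row}/2\kappa$ for the other types.
- For every other $S$, both $r_S$ and $r_{S^+}$ are comparable to external separations.

Every unconstrained ratio has a positive exponent, so the dyadic sum converges. □

**Proposition 4.3 (Operator products).** *The family $\mathsf G$ satisfies (W2), with $c>0$.*

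*Proof.* Put $\zeta=z_2-z_1$ and $h'=h_{\lambda'}$, and let $\mu'$ be the column weight of $\lambda'$. By polarization take $v'=v$. If there are only two external points, the claim is (2.4). Otherwise, the preceding estimates are uniform as $\zeta\to0$, except for the sets whose external points are exactly $z_1,z_2$.

These sets form a chain, and the product of their ratios $r_S/r_{S^+}$ is comparable to $|\zeta|$. After multiplication by $|\zeta|^{2(h_{\lambda_1}+h_{\lambda_2}-h')}$, their contribution to (4.3) becomes

$$\prod_S(r_S/r_{S^+})^{2(H_S-h')}.$$

Each carries the $SU(N)$ type of $\lambda'$. By Proposition 4.1(a), its exponent is nonnegative and vanishes only if $\nu_S=\mu'$. The weights along the chain are distinct, so at most one set is *critical* in this sense. Its ratio is determined by the others up to a bounded factor.

The rescaled integral is therefore bounded. The part in which some ratio of positive exponent is below $1/\Lambda$ tends to zero as $\Lambda\to\infty$, uniformly in $\zeta$.

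In the remaining part, a critical set $S$ exists once $\zeta$ is small. The inner variables $\tau_j=(t_j-z_1)/\zeta$, for $t_j\in S$, stay in a compact subset of their configuration space. So do the outer variables. On such compact sets the fermionic expansion converges uniformly.

By Proposition 4.1(a), the leading fused state lies in $V_{\lambda'}$. By Schur's lemma it is a scalar function $\beta(\tau)$ times the given vector of $V_{\lambda'}$. The function $\Phi$ factorizes in the limit, and the number of choices of inner variables splits $1/\mathbf m!$ into its inner and outer factors. Letting $\zeta\to0$ and then exhausting by compact sets gives (W2), with

$$c=\frac1{\mathbf m_{\rm in}!}\int\Phi(0,1,\tau)^2\,|\beta(\tau)|^2\,d\tau .$$

This integral converges by the same count: its root has $H=h'$, and the smaller sets containing both external points have $H>h'$.

It remains to show $\beta\not\equiv0$. For $(\square,\bar\square,\emptyset)$, it is a nonzero multiple of the two-point kernel. Suppose instead that a box is added in row $i$ and column $b$. There is then one inner point in each layer $1,\dots,b-1$, and successive residues at $z_2$ turn $\tilde\psi_{i1}$ into $\tilde\psi_{ib}$. Multiplying the product of the $\tilde\psi$ over the boxes of $\lambda$ by this field gives the product over the boxes of $\lambda'$, a nonzero vector of $V_{\lambda'}$. The conjugate fusions are symmetric. □

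### 4.3 Transport

**Proposition 4.4 (KZ equations).** *The family $\mathsf G$ satisfies (W1).*

*Proof.* Single-valuedness and symmetry are clear from (2.3).

We use the following theorem of Ramadas and Belkale [13; 14, Theorems 1.1 and 3.5, §9]. Let $\mathcal B$ be a genus-zero conformal block of $\widehat{\mathfrak{sl}}_K$ at level $N$ with weights $\mu_k^0$. Let $\omega(\mathcal B)$ be its value on the highest-weight vectors, with the simple lowering currents inserted at the $t_j$. Let $\Phi_0$ be $\Phi$ with $(\nu,\nu')$ replaced by $\nu^0\cdot\nu'^0$. Then

$$(\mathcal B|\mathcal B')=\int\Phi_0^2\,\omega(\mathcal B)\,\overline{\omega(\mathcal B')}\,d^{2m}t$$

converges, and it is independent of $z$ when $\mathcal B$ and $\mathcal B'$ solve the $\mathfrak{sl}_K$ KZ equations. For $K=1$ there is nothing to integrate.

Let $\mathcal F(z)$ be the free-fermion correlator on the full row and column multiplets generated by the $V_{\lambda_k}$. The Sugawara decomposition of $L_{-1}$ gives, as in [15],

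$$\partial_k\mathcal F=\sum_{l\ne k}\frac1{z_k-z_l}\Big(\frac{\Omega^{\rm row}_{kl}+\Omega^{\rm col}_{kl}}\kappa+\frac{q_kq_l}{NK}\Big)\mathcal F .$$

Consequently, locally,

$$\prod_{k<l}(z_k-z_l)^{-q_kq_l/NK}\,\mathcal F=\sum_rF_r\otimes\mathcal B_r ,$$

where the $F_r$ form a basis of invariant row solutions and the $\mathcal B_r$ are column solutions. Each $\mathcal B_r(z)$ is a contraction of $\mathcal F(z)$ with a row tensor, so it is a conformal block. By (4.1),

$$\mathsf G(v,v')=\frac1{\mathbf m!}\sum_{r,s}(\mathcal B_r|\mathcal B_s)\,F_r(v)\overline{F_s(v')},$$

and the coefficients are constant. □

### 4.4 Identification with the WZW model

**Proposition 4.5 (Uniqueness).** *Two families of neutral correlators that satisfy (W1) and (W2), with empty correlator $1$, agree after a rescaling of the fields.*

*Proof.* Rescale $g_{\bar\square}$, and then the other fields in order of their number of boxes, so that all the constants $c$ agree. By (W2), every neutral correlator is an iterated limit of correlators with $n$ fields $g_\square(z_k)$ and $n$ fields $g_{\bar\square}(w_l)$. We induct on $n$. Let $G^\circ$ be the difference of the two $2n$-point functions.

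We have $\Omega_{kl}=1/N-N\Pi_{kl}$, where $\Pi_{kl}$ is the singlet projector for the pair $(z_k,w_l)$. The two local exponents at $\zeta=z_k-w_l=0$ are $-\Delta$ and $1/(N\kappa)$. They differ by $N/\kappa\in(0,1)$. Near a generic point of this divisor, there is therefore a basis of solutions of the forms $\zeta^{-\Delta}f$ and $\zeta^{1/(N\kappa)}f$, with $f$ holomorphic. At $\zeta=0$ the functions $f$ give bases of the singlet and adjoint channels.

Single-valuedness excludes mixed terms from $G^\circ$. The singlet terms vanish by (W2) and the induction hypothesis. Let $\mathcal S$ be the smallest space of solutions containing the holomorphic factors of $G^\circ$. It is invariant under monodromy, and its elements have only the exponent $1/(N\kappa)$ at every divisor $z_k=w_l$.

For $F\in\mathcal S$ and generic $(z,w)$, the function

$$\hat F(s)=\prod_{k,l}(z_k+s-w_l)^{-1/(N\kappa)}\,F(z_1+s,\dots,z_n+s,w)$$

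is therefore entire. It satisfies

$$\hat F'=-\frac N\kappa\sum_{k,l}\frac{\Pi_{kl}}{z_k+s-w_l}\,\hat F .$$

The operator $\sum_{k,l}\Pi_{kl}$ is positive definite on invariant tensors. Indeed, a tensor in its kernel has all traces zero, so it is orthogonal to the complete pairings, which span the invariants. Hence $\hat F(s)\to0$ as $s\to\infty$. Liouville's theorem gives $F=0$, and so $G^\circ=0$. □

Propositions 3.1 and 4.2–4.5 prove Theorem 2.1.

## 5 The generating functional

We now integrate out the fermions. Let $M_+$ and $M_-$ be the chaos measures of weights $e_1$ and $-e_K$, and fix a bounded Borel set $\mathcal D\subset\mathbb C$. Given $\phi$, take noises $\xi_a$ with intensities $M_a$. The input–output kernel of the limiting network is

$$T(w,z)=\int\frac{\xi_{K-1}(dt_{K-1})\cdots\xi_1(dt_1)}{(w-t_{K-1})(t_{K-1}-t_{K-2})\cdots(t_1-z)} .$$

For $K=1$ it is $1/(w-z)$.

By (3.2) and (2.4), the mean square norm of this kernel in $L^2(\mathcal D^2,M_-\otimes M_+)$ is a constant times $\int_{\mathcal D^2}|z-w|^{-2\Delta}$, which is finite. Thus $T$ is almost surely a Hilbert–Schmidt operator

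$$T:L^2(\mathcal D,M_+;\mathbb C^N)\longrightarrow L^2(\mathcal D,M_-;\mathbb C^N),$$

acting trivially on $\mathbb C^N$.

**Theorem 5.1 (Determinant formula).** *Let $A,B$ be bounded measurable $N\times N$ matrix functions on $\mathcal D$, and normalize $g$ by (2.4). Then*

$$\int_0^{2\pi}\frac{d\theta}{2\pi}\Big\langle\exp\int_{\mathcal D}\sum_{i,j}\big(e^{i\theta}A_{ij}\,g_{ij}+e^{-i\theta}B_{ji}\,\bar g_{ij}\big)\,d^2z\Big\rangle_{SU(N)_K}=\mathbb E\det\big(1+TAT^*B\big).$$

*The left side denotes the series of integrated correlators, with the phase average taken term by term. The series and the expectation both converge absolutely, and*

$$\mathbb E\big|\det(1+TAT^*B)\big|\le\exp\Big(C\big(1+\|A\|_\infty\|B\|_\infty\big)^{1/(2-\Delta)}\Big).$$

*Proof.* The Fredholm determinant is $\sum_n\operatorname{tr}\Lambda^n(TAT^*B)$. By the Cauchy–Binet formula, its $n$-th term is

$$\frac1{n!^2}\int\sum\det\big[\delta_{i'_li_k}T(w_l,z_k)\big]\ \overline{\det\big[\delta_{j'_lj_k}T(w_l,z_k)\big]}\ \prod_kA_{i_kj_k}M_+(dz_k)\prod_lB_{j'_li'_l}M_-(dw_l).$$

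Up to a common sign, the two determinants are the Wick sums built from (3.3). Apply the isometry (3.4) with intensities $M_a$, then (3.2), and then Theorem 2.1. The expectation of the $n$-th term is

$$\frac1{n!^2}\Big\langle\Big(\int\sum A_{ij}g_{ij}\Big)^n\Big(\int\sum B_{ji}\bar g_{ij}\Big)^n\Big\rangle .$$

For $A=B=1$ this follows from Tonelli's theorem, and Proposition B.1 gives

$$\mathbb E\operatorname{tr}\Lambda^n(T^*T)\le C^nn^{-(2-\Delta)n}.$$

The Cauchy–Schwarz inequality then justifies the general case. Finally,

$$|\operatorname{tr}\Lambda^n(TAT^*B)|\le(\|A\|_\infty\|B\|_\infty)^n\operatorname{tr}\Lambda^n(T^*T),$$

and summing over $n$ proves both claims. □

By (W2), this functional determines every correlator of the model. For $A=B$ equal to a real multiple of the identity, the determinant is at least $1$ in every sample, so the average involves no cancellation.

## 6 Discussion and outlook

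The fields (2.2) realize the genus-zero $SU(N)_K$ model, including its monodromy-invariant combinations of blocks and its structure constants. Level–rank duality enters twice: the conformal embedding bounds the energy of every cluster of hidden units, and the splitting of fermionic transport leaves exactly the row KZ system. For $K\ge2$, dressing the rows of the same fermion array by a network of depth $N$ gives the dual model $SU(K)_N$.

The bosonic network does not define these moments by itself. When $\kappa$ hidden points of one layer collide, the weight $\prod|t_i-t_j|^{-4/\kappa}$ is not integrable. The zeros of $\omega_v$ remove this divergence. This is why the gate is opened last, after the fermionic and regulator limits have made those zeros exact.

Three questions remain. We have constructed the gauged-fermion form of the path integral, and have not defined an integral over group-valued maps with the Wess–Zumino action. Our limits are ordered, and we prove no rate in the width or bound on sampling variance. Finally, higher genus would require an additional integration over holomorphic bundles.

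## Appendix A Square integrability of the layer kernels

**Proposition A.1.** *For fixed $w\ne z$ and $b>a$, the integral*

$$Y=\int|\mathsf k_{ba}(w,z;t)|^2\prod_{c=a}^{b-1}M_c(dt_c)$$

*is almost surely finite.*

*Proof.* By (3.2), the product measure has mean density

$$|t_a|_+^{2/\kappa}\,|t_{b-1}|_+^{2/\kappa}\prod_{c=a}^{b-2}|t_c-t_{c+1}|^{2/\kappa}.$$

For $j,l\ge0$, let $Y_{jl}$ be the part of $Y$ in which $\min(1,|t_a-z|)\in(2^{-j-1},2^{-j}]$ and $\min(1,|t_{b-1}-w|)\in(2^{-l-1},2^{-l}]$.

For $0<\eta<2/\kappa$, the mean $\mathbb EY_{jl}$ is at most $C2^{\eta(j+l)}$ times a convolution of at most $K$ kernels $|x|^{\eta-2}+|x|^{2/\kappa-2}$, evaluated at $w-z$. This convolution is finite because $2K/\kappa<2$.

Let $\phi_a(z;r)$ denote a circle average of the $a$-th component of $\phi$. For $0<\theta<1$, put

$$\Theta=\exp\big(\theta\,\phi_a(z;2^{-j})-\theta\,\phi_b(w;2^{-l})\big).$$

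Then $\mathbb E\Theta^{\pm1}\le C2^{C\theta^2(j+l)}$. Among the measures in $Y$, the Cameron–Martin shift by $\Theta$ affects only $M_a$ and $M_{b-1}$. On the region defining $Y_{jl}$, it multiplies the product measure by at most $C2^{-2\theta(j+l)/\kappa}$. Therefore

$$\big(\mathbb EY_{jl}^{1/2}\big)^2\le\mathbb E[Y_{jl}\Theta]\ \mathbb E[\Theta^{-1}]\le C_\eta\,2^{(\eta+2C\theta^2-2\theta/\kappa)(j+l)}.$$

Take $\eta=\theta/\kappa$ with $\theta$ small. Then $\mathbb EY^{1/2}\le\sum_{j,l}\mathbb EY_{jl}^{1/2}<\infty$. □

## Appendix B Growth of the integrated correlators

The argument is a multiscale version of the Onsager bounds for Coulomb gases; compare [19].

**Proposition B.1.** *For $n$ labels $\square$, $n$ labels $\bar\square$ and every basis tensor $v$,*

$$\int_{\mathcal D^{2n}}\mathsf G(v,v)\le C^nn^{\Delta n},$$

*where $C$ depends only on $N$, $K$ and $\mathcal D$.*

*Proof.* **Reduction to a Coulomb gas.** Each layer has $n$ hidden points, so there are $p=(K+1)n$ points in all. Expand each current into its $N$ terms. By Cauchy–Schwarz, treating the resulting terms separately costs a factor $C^n$.

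Each point now has a channel charge $\mathbf q_j\in\mathbb Z^{NK}$, and these sum to zero in any nonzero term. Cauchy's determinant formula turns the integrand into $\prod_{i<j}|x_i-x_j|^{2Q_{ij}}$, where

$$Q_{ij}=Q(\mathbf q_i,\mathbf q_j),\qquad Q(\mathbf q,\mathbf q')=\mathbf q\cdot\mathbf q'-(\nu,\nu')/\kappa .$$

The associated quadratic form is positive semidefinite, since

$$Q(\mathbf q)\ge\frac{K|\nu|^2-q(\nu)^2}{N\kappa}. \tag{B.1}$$

Hidden points have $Q_{jj}=2-2/\kappa$. External points have $Q_{jj}=\Delta_0:=1-(1+1/N)/\kappa$.

For every nonempty set $S$ of points,

$$\sum_{j\in S}Q_{jj}-Q(\mathbf q_S)\le(2-2/\kappa)(|S|-1). \tag{B.2}$$

Indeed, (4.2) gives $Q(\mathbf q_S)\ge2-2/\kappa$ if $S$ has no external point, and $Q(\mathbf q_S)\ge\Delta_0$ if it has one. In the remaining case, use $Q\ge0$ and $2\Delta_0\le2-2/\kappa$.

If $S$ has no external point, then $|S|=-\rho\cdot\nu_S\le\frac{K-1}2\sum_a|\nu_{S,a}|$. So (4.2) also gives

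$$Q(\mathbf q_S)\ge(2/\kappa+\eta)|S|,\qquad\eta=\frac2{K\kappa}. \tag{B.3}$$

Translate $\mathcal D$ into a compact annulus and pass to the cylinder by $x=e^u$, with $s=\operatorname{Re}u$. By neutrality, the integrand and the Jacobian together become

$$\prod_je^{(2-Q_{jj})s_j}\ \exp\Big(-\sum_{i\ne j}Q_{ij}\,\mathcal C(u_i-u_j)\Big),$$

where

$$\mathcal C(u)=-\log|2\sinh(u/2)|=-\frac{|s|}2+\sum_{l\ge1}\frac{e^{-l|s|}\cos(l\operatorname{Im}u)}l. \tag{B.4}$$

**Separation of scales.** Choose a smooth, radial, nonincreasing, positive-definite function $\varphi$, supported in $|x|\le\frac12$, with $\varphi(0)=1$. Let $Y,Y'$ be independent rotation-invariant random vectors with tail function $\mathbb P(|Y|>|x|)=\varphi(x)$.

For any rotation-invariant vector of bounded support, the characteristic function $\hat Y$ and the tail function are related by $\nabla\hat Y(k)=-k\hat\varphi(k)/2\pi$. Hence $\hat Y$ decreases radially to zero, and so does $\hat Y^2$. The tail function $\varphi_2$ of $Y+Y'$ is therefore positive definite. It is also Lipschitz, equals $1$ at the origin, and vanishes for $|x|\ge1$.

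Set $\ell=p^{-1/2}$ and $\mathcal C_\ell(u)=\mathbb E\,\mathcal C(u+\ell Y+\ell Y')$. Newton's theorem gives

$$\mathcal C(u)=\mathcal C_\ell(u)+\int_0^\ell\varphi_2(u/r)\frac{dr}r,\qquad\mathcal C_\ell(0)=\log(1/\ell)+O(1).$$

**Long distances.** Adding the diagonal terms for $\mathcal C_\ell$ costs a factor $C^p\ell^{-\sum Q_{jj}}$. The series in (B.4) is positive definite, so

$$\sum_{i,j}Q_{ij}\,\mathcal C_\ell(u_i-u_j)\ge\int Q\Big(\sum_jf_j(s)\mathbf q_j\Big)ds,\qquad f_j(s)=\mathbb P(s_j+\ell\operatorname{Re}Y>s).$$

For $s$ above a fixed constant, only hidden points contribute. Outside a set of measure $p\ell$, every $f_j(s)$ is $0$ or $1$, and (B.3) applies. On that set, (B.1) bounds the integrand below by $c(\sum f_j)^2\ge(2/\kappa+\eta)\sum f_j-C$. The integral is thus at least

$$(2/\kappa+\eta)\sum_j\max(s_j,0)-Cp .$$

**Short distances.** At scale $r$, join the points at distance less than $r$. The sum $\sum_{i\ne j}Q_{ij}\varphi_2((u_i-u_j)/r)$ splits over the resulting components $S$.

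If $|S|\ge2\kappa$, positivity bounds the contribution of $S$ below by

$$-\sum_{j\in S}Q_{jj}\ge-(2-1/\kappa)(|S|-1).$$

If $2\le|S|<2\kappa$, then (B.2) and the Lipschitz bound give the same estimate up to an error $Cr_S/r$, where $r_S\le r$ is the scale at which $S$ forms. Fewer than $p$ such components ever form, so these errors integrate to $O(p)$ against $dr/r$. Finally, $\sum_S(|S|-1)$ is the number of edges shorter than $r$ in a minimal spanning tree.

Combining the two ranges, the integrand is at most

$$C^p\,\ell^{-\sum_jQ_{jj}}\prod_je^{-\eta|s_j|}\prod_e(\ell/|e|)^{2-1/\kappa},$$

where $e$ runs over the forest of tree edges shorter than $\ell$.

**Integration.** Root each tree of the forest and integrate from the leaves. A root contributes $C$, and each other point contributes $C\ell^2$ for each choice of parent. Summing over forests gives at most $(C+Cp\ell^2)^p=(2C)^p$.

Since $\frac12\sum_jQ_{jj}=n(\Delta+K-1)$, division by $\mathbf m!=n!^{K-1}$ proves the claim. □

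## References

[1] P. Capuozzo, B. Robinson and B. Suzzoni, *Learning from Duality in Neural Network Field Theories*, arXiv:2611.21503.

[2] J. Halverson, A. Maiti and K. Stoner, *Neural networks and quantum field theory*, Mach. Learn. Sci. Technol. **2** (2021) 035002.

[3] B. Robinson, *Virasoro Symmetry in Neural Network Field Theories*, arXiv:2512.24420.

[4] C. Ferko, J. Halverson, V. Jejjala and B. Robinson, *Topological Effects in Neural Network Field Theory*, arXiv:2604.02313.

[5] C. Ferko, J. Halverson and A. Mutchler, *Universality of Neural Network Field Theory*, arXiv:2601.14453.

[6] E. Witten, *Non-abelian bosonization in two dimensions*, Commun. Math. Phys. **92** (1984) 455.

[7] V. G. Knizhnik and A. B. Zamolodchikov, *Current algebra and Wess–Zumino model in two dimensions*, Nucl. Phys. B **247** (1984) 83.

[8] Y.-Z. Huang and L. Kong, *Full field algebras*, Commun. Math. Phys. **272** (2007) 345, arXiv:math/0511328.

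[9] C. Guillarmou, A. Kupiainen and R. Rhodes, *Probabilistic construction of the $\mathbb H^3$-Wess–Zumino–Witten conformal field theory and correspondence with Liouville theory*, arXiv:2502.16341.

[10] I. Affleck, *On the realization of chiral symmetry in (1+1) dimensions*, Nucl. Phys. B **265** (1986) 448.

[11] K. Gawędzki and A. Kupiainen, *Coset construction from functional integrals*, Nucl. Phys. B **320** (1989) 625.

[12] F. Falceto, K. Gawędzki and A. Kupiainen, *Scalar product of current blocks in WZW theory*, Phys. Lett. B **260** (1991) 101.

[13] T. R. Ramadas, *The "Harder–Narasimhan trace" and unitarity of the KZ/Hitchin connection: genus 0*, Ann. of Math. **169** (2009) 1.

[14] P. Belkale, *Unitarity of the KZ/Hitchin connection on conformal blocks in genus 0 for arbitrary Lie algebras*, J. Math. Pures Appl. **98** (2012) 367, arXiv:1101.5846.

[15] T. Nakanishi and A. Tsuchiya, *Level-rank duality of WZW models in conformal field theory*, Commun. Math. Phys. **144** (1992) 351.

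[16] R. Rhodes and V. Vargas, *Gaussian multiplicative chaos and applications: a review*, Probab. Surv. **11** (2014) 315.

[17] V. Ostrik and M. Sun, *Level-rank duality via tensor categories*, Commun. Math. Phys. **326** (2014) 49, arXiv:1208.5131.

[18] K. Hepp, *Proof of the Bogoliubov–Parasiuk theorem on renormalization*, Commun. Math. Phys. **2** (1966) 301.

[19] J. Junnila, E. Saksman and C. Webb, *Imaginary multiplicative chaos: moments, regularity and connections to the Ising model*, Ann. Appl. Probab. **30** (2020) 2099.
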